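# Certification without Common Knowledge: When a Congested Journal Collapses, and When Global Games Need No Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

When junk submissions dilute a journal's endorsement and congest its review process, genuine submissions can be strategic complements when few and substitutes when many. A credible equilibrium then coexists with collapse, and standard global-games theorems do not choose between them. We let authors privately sample the manuscript numbers of the junk backlog, which makes their errors one-sided exponential. First, suppose that types are ordered, payoffs are single-peaked in participation and decreasing in junk, and extreme loads pose no coordination problem. Then, as samples grow, all Bayesian equilibria converge to the same outcome outside a countable set of loads. Congestion may be arbitrarily strong, and no potential function is needed. Second, in the journal model of Bichler and Gopal (2026), with diminishing returns to genuine submissions, a regular capability distribution and two boundary modifications, the selected outcome has a unique switching point. It lies strictly below the complete-information tipping threshold and can be an arbitrarily small fraction of it. Third, with identical players, a flat prior, state monotonicity and dominance regions, exponential noise gives a unique equilibrium at every noise level, however payoffs depend on participation. Up to reflection, no other log-concave noise has this property.

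**Keywords:** peer review; certification; global games; congestion; equilibrium selection

## 1 Introduction

Generative AI has made low-value submissions cheap. Bichler and Gopal (2026) show how they turn a journal's credibility into a coordination problem. Each genuine submission raises the genuine share of the endorsed pool, and also lengthens the review queue. Collapse is an equilibrium at every positive junk load, while a credible equilibrium exists up to a tipping threshold $\bar Z$. Below that threshold the model does not say whether the journal survives. The authors leave open whether global-games reasoning, under an explicit information structure, yields a unique switching point.

The obstacle is the queue. The usual selection argument requires the gain from participating to rise with participation, or at least to change sign only once. Here the gain can be negative when few authors submit, positive at intermediate levels, and negative again near capacity. Authors also differ in how they trade credibility against delay, so the game generally has no potential function.

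**Model and results.** Each author sees a random sample of the manuscript numbers in the junk backlog, for instance through referee requests. The largest number she sees understates the backlog by an exponential error. We prove three theorems.

1. *Selection survives congestion* (Theorem 1). Consider any participation game with ordered types whose payoffs are single-peaked in participation, decreasing in junk, and free of coordination problems at extreme loads. As samples grow, all equilibria converge to one participation schedule wherever that schedule is continuous. Mixed and non-monotone equilibria are included. The schedule is independent of the prior and monotone in payoffs.

2. *Where the journal collapses* (Theorem 2). In the journal model, under Assumption 2 below, the journal survives exactly up to a load $Z^*$, determined by an ordinary differential equation. Two integral tests bracket $Z^*$, and they coincide when authors are identical. We have $Z^*<\bar Z$, and $Z^*/\bar Z$ can be arbitrarily small.

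3. *Which noise makes complementarities unnecessary* (Theorem 3). In the textbook global game with identical players and a flat prior, we drop every restriction on how payoffs depend on participation, except continuity. With one-sided exponential noise, equilibrium is still unique at every noise level. With any other log-concave noise, including normal, logistic and uniform noise, uniqueness fails for some payoffs, even in the limit.

**Scope.** Junk is exogenous and the review architecture is fixed. We modify the journal model at two boundaries: a few invited papers sustain credibility when junk is nearly absent, and an overloaded queue has finite delay. Neither the size of the first modification nor the cutoff of the second affects $Z^*$. Theorems 1 and 2 concern vanishing sampling error. We do not claim that they hold under other noise. All results concern equilibrium rather than iterated dominance.

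Section 2 sets out the model, and Sections 3–5 present the theorems. Section 6 draws implications for review design. The proofs are in Appendix A.

**Related literature.** Global games originate with Carlsson and van Damme (1993). The general uniqueness theorems assume strategic complementarities (Morris and Shin, 2003; Frankel, Morris and Pauzner, 2003), as does recent work such as Golden (2026). Goldstein and Pauzner (2005) allow one-sided complementarities under uniform noise, and Frankel (2024) studies selection under a single-crossing condition. Payoffs that cross zero twice fall outside these results.

The closest antecedent is Karp, Lee and Mason (2007), who combine complementarities with congestion and show that strong congestion produces non-monotone strategies. Bunsupha and Ahuja (2018) study equilibria and comparative statics under crowding out. Hoffmann and Sabarwal (2018) obtain selection in finite games with complements and substitutes under a $p$-dominance condition. We know of no earlier theorem that selects among all equilibria with heterogeneous players and unrestricted congestion, or that characterises the noise for which complementarities can be dropped.

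Several ingredients are borrowed. Our equilibrium equations have the form of the perfect foresight dynamics of Matsui and Matsuyama (1995), with the state in place of time. Morris (2014) discusses the parallel between timing frictions and incomplete information. The function $H$ in the proof of Theorem 3 adapts the Hamiltonian of Hofbauer and Sorger (1999). Finding an equilibrium by maximising a potential follows Ui (2001) and Frankel, Morris and Pauzner (2003). Identity (11) is a form of the belief constraint of Sákovics and Steiner (2012), and the upper and lower limits in the appendix are those of Barles and Perthame (1988). In peer review, Fang, Handfield and García (2026) study collapse and hysteresis under evolutionary dynamics.

## 2 Model

### 2.1 Participation payoffs

A unit mass of authors, with ranks $q$ uniform on $[0,1]$, decide whether to submit. The gain from submitting is $\pi(q,n,Z)$, where $n\in[0,1]$ is the mass of genuine submissions and $Z\ge0$ is the junk load.

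**Assumption 1.** The function $\pi$ is continuous, $|\pi|\le C(1+Z)$ for some $C$, and:

(i) $\pi$ is non-increasing in $q$ and strictly decreasing in $Z$;

(ii) $\pi$ is quasi-concave in $n$;

(iii) $\pi(\cdot,\cdot,Z_1)<0$ for some $Z_1$, and $\{n:\pi(n,n,0)>0\}$ is an interval containing $0$.

If $Z$ is commonly known, $n$ is an equilibrium exactly when $\pi(n,n,Z)\ge0$ if $n>0$, and $\pi(n,n,Z)\le0$ if $n<1$.

### 2.2 The journal

In Bichler and Gopal (2026, Section 6), an author of capability $\theta$ gains $\theta[\Phi_J(\gamma)-\Phi_o]-\tau T$ by submitting. Here $\Phi_J$ and $\Phi_o$ are the values of the journal and the outside option per unit of capability, and $\tau>0$ is the cost of delay. Credibility is $\gamma=n/(n+\psi Z)$, where $\psi>0$ is the relative endorsement rate of junk. Delay is $T(n+Z)=1/(\mu-n-Z)$, where $\mu$ is review capacity.

Rank authors by decreasing capability $\theta(q)$. Dividing each author's gain by her capability leaves behaviour unchanged and gives

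$$\pi(q,n,Z)=B(n,Z)-d(q)\,T(n+Z),\qquad B:=\Phi_J(\gamma)-\Phi_o,\quad d(q):=\frac{\tau}{\theta(q)}.\tag{1}$$

No author wants to submit if the total load exceeds

$$Z_{\max}:=\mu-\frac{d(0)}{\Phi_J(1)-\Phi_o}.$$

**Assumption 2.** The function $\Phi_J$ is continuously differentiable and strictly increasing, $\Phi_J(0)\le\Phi_o<\Phi_J(1)$, and $Z_{\max}>0$. The function $(1-\gamma)^2\Phi_J'(\gamma)$ is non-increasing. Capability is either common to all authors or has a density bounded above and away from zero on a compact interval of positive numbers.

The condition on $\Phi_J'$ says that $B$ is concave in $n$. Optimal effort in the journal model gives $\Phi_J=\phi_0+\phi_1\gamma+\phi_2\gamma^2$ with $\phi_2\ge0$, for which the condition is $\phi_2\le\phi_1$.

We make two modifications.

- *Finite delay.* Beyond some total load in $(Z_{\max},\mu)$, we continue $T$ along its tangent line.
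- *Invited papers.* We replace $n$ by $n+(Z_0-Z)^+$ in the formula for $\gamma$, where $Z_0>0$ is arbitrarily small. This changes payoffs only at loads below $Z_0$. Without some such seed, universal abstention is an equilibrium under every information structure.

The modified game satisfies Assumption 1. Indeed, $B$ is concave in $n$ and non-increasing in $Z$, while $T$ is convex and strictly increasing. At $Z=0$ we have $\gamma=1$, so $\pi(n,n,0)$ is decreasing in $n$ and positive at $n=0$.

### 2.3 Information and equilibrium

The load has a continuous, bounded and strictly positive prior density $p$ on $[0,\infty)$. Junk manuscripts carry the numbers in $[0,Z]$. Each author independently sees a Poisson sample of these numbers with intensity $1/\sigma$. Her largest number, or zero if the sample is empty, is a sufficient statistic:

$$z=\max\{Z-\sigma\xi,\,0\},\qquad \xi\sim\mathrm{Exp}(1).$$

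Let $s(z)$ be the fraction of authors who submit at signal $z$. Participation and expected gains are

$$
\begin{aligned}
N(Z)&=e^{-Z/\sigma}s(0)+\int_0^Z\sigma^{-1}e^{-(Z-z)/\sigma}s(z)\,dz,\\
U_q(z)&=\frac{\int_z^\infty \pi(q,N(Z),Z)\,p(Z)e^{-Z/\sigma}\,dZ}{\int_z^\infty p(Z)e^{-Z/\sigma}\,dZ}.
\end{aligned}\tag{2}
$$

A measurable $s$ with values in $[0,1]$ is an *equilibrium* if, at every signal and for every $q$,

$$U_q>0\ \Rightarrow\ s\ge q,\qquad U_q<0\ \Rightarrow\ s\le q.\tag{3}$$

Since $U_q$ is continuous in $q$, the first conclusion is strict unless $q=1$, and the second is strict unless $q=0$.

**Lemma 1 (Existence and equilibrium equations).** *Under Assumption 1, an equilibrium exists for every $\sigma>0$. Write loads and signals as $Z_{\rm ref}-\sigma y$ for a reference load $Z_{\rm ref}$. As functions of $y$, every equilibrium satisfies*

$$N'=N-s\ \text{ a.e.},\qquad U_q'=\pi(q,N,Z)-U_q+o(1),\tag{4}$$

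*where $o(1)\to0$ as $\sigma\to0$, uniformly over ranks, equilibria and bounded sets of loads.*

A higher $y$ means less junk. We describe $y$ as time, although the game is static.

## 3 Selection under congestion

**Theorem 1 (Selection survives congestion).** *Under Assumption 1, there is a non-increasing, left-continuous function $N^*:(0,\infty)\to[0,1]$ with the following properties.*

(a) *Convergence. Along every sequence of equilibria with $\sigma\to0$, participation converges to $N^*(Z)$ at every continuity point of $N^*$, uniformly on compact sets of such points.*

(b) *Selection. For each $Z$, $N^*(Z)$ is an equilibrium of the game in which $Z$ is commonly known. It depends only on $\pi(\cdot,\cdot,Z)$, and not on the prior or on payoffs at other loads.*

(c) *Comparative statics. If $\tilde\pi$ also satisfies Assumption 1 and $\tilde\pi(\cdot,\cdot,Z)\ge\pi(\cdot,\cdot,Z)$, then $\tilde N^*(Z)\ge N^*(Z)$.*

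The proof has two steps. The first shows that participation cannot overshoot in the limit: at a peak $m$, the author of rank $m$ still weakly gains from submitting. By single-peakedness, each author of rank at most $m$ then has a gain that rises with participation wherever it is negative on $[0,m]$. Equilibrium thus restores enough complementarity for the authors who matter.

The second step compares equilibria. Suppose that one equilibrium climbs to $m$ at some load. We use the expected gains along its climb as a barrier. Any equilibrium that is still below $m$ at a lighter load has higher expected gains at each participation level. More of its authors therefore submit at the current signal. By (4), a higher $s$ *slows* the climb of $N$, because $N$ is an average of $s$ over more favourable signals. The second equilibrium can then never complete its climb. This is impossible, since participation must be high when junk is nearly absent.

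## 4 The switching point

In this section, all integrals and paths use the payoffs (1) without invited papers.

Fix $Z>0$. The *launch path* describes how participation takes off from collapse. It starts with $N(y)=e^y$ for $y$ near $-\infty$ and obeys

$$N'=N-s,\qquad s=\big|\{q:U_q>0\}\big|,\qquad U_q=\bar B-d(q)\bar T,\tag{5}$$

where

$$\bar B(y)=\int_0^\infty e^{-r}B(N(y-r),Z)\,dr,\qquad \bar T(y)=\int_0^\infty e^{-r}T(N(y-r)+Z)\,dr.$$

Thus $\bar B'=B-\bar B$ and $\bar T'=T-\bar T$. We follow the path as long as $N<1$ and $U_{N(y)}(y)<0$.

The path is unique. With common capability, $s=0$ throughout. Otherwise $d$ is bi-Lipschitz, so $s$ is a Lipschitz function of $\bar B/\bar T$ and the system is locally Lipschitz. Call $Z$ *viable* if $U_{N(y)}(y)\to0$ at the end of the path. At a viable load, beliefs catch up with participation.

Two integrals give simpler tests. Let $\bar d(m):=m^{-1}\int_0^m d(q)\,dq$ and

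$$
\begin{aligned}
P^-(m,Z)&:=\int_0^m\big[B(n,Z)-d(n)\,T(n+Z)\big]\,dn,\\
P^+(m,Z)&:=\int_0^m\big[B(n,Z)-\bar d(m)\,T(n+Z)\big]\,dn.
\end{aligned}
$$

Let $Z^\pm$ be the supremum of the loads at which $P^\pm(m,Z)>0$ for some $m\in(0,1]$. Since $Z_{\max}>0$, letting $Z\downarrow0$ at a small fixed $m$ shows that $Z^->0$. The tipping threshold $\bar Z$ is the supremum of the loads that admit a positive complete-information equilibrium.

**Theorem 2 (Where the journal collapses).** *Let Assumption 2 hold and let $0<Z_0<Z^-$.*

(a) *Unique switching point. There is a largest viable load $Z^*$. We have $N^*(Z)\ge N^*(Z^*)>0$ for $Z\le Z^*$, and $N^*(Z)=0$ for $Z>Z^*$.*

(b) *Integral tests. $Z^-\le Z^*\le Z^+$. With common capability, all three are equal.*

(c) *Collapse precedes tipping. $Z^*<\bar Z$, and $Z^*/\bar Z$ can be arbitrarily small.*

With common capability, the two thresholds have a simple comparison. A credible equilibrium exists as long as the gain from submitting is positive at *some* participation level. The journal survives only as long as the gain is non-negative *on average* between zero and some participation level.

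**Numerical illustration.** The example in Figure 2 of Bichler and Gopal (2026) has

$$\Phi_J-\Phi_o=\frac{5.175\gamma+4.1625\gamma^2}{1.98},\qquad \psi=\tau=1,\quad \mu=1.5,\quad \theta\sim U[0.5,2.5].$$

It satisfies Assumption 2. Numerical evaluation gives $P^-(0.48,0.61)\approx0.010$, while $P^+(\cdot,0.63)$ is negative, with an interior local maximum of about $-0.0015$. Hence $Z^*$ lies between $0.61$ and $0.63$, against $\bar Z\approx0.68$. At these loads the high equilibrium exceeds $0.43$ and the unstable one is below $0.18$. The journal therefore collapses where its basin of attraction suggests that it could lose half its genuine submissions and recover.

## 5 Which noise makes complementarities unnecessary

To isolate the role of the exponential error, consider the textbook setting. Players are identical. The state $t$ has a flat prior on $\mathbb R$, and signals are $x=t+\sigma\xi$, where $\xi$ has a log-concave density. The gain from participating is $u(n,t)$, so

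$$N(t)=\mathbb E\,s(t+\sigma\xi),\qquad U(x)=\mathbb E\,u\big(N(x-\sigma\xi),\,x-\sigma\xi\big).$$

In equilibrium, $s=1$ where $U>0$ and $s=0$ where $U<0$. We identify strategies that agree almost everywhere.

Call $u$ *admissible* if $u$ and $\partial_tu$ are continuous, $\partial_tu$ is positive and bounded, $u(\cdot,t)<0$ for some $t$, and $u(\cdot,t)>0$ for some $t$. Admissibility imposes no shape on the dependence on $n$. Let $V(m,t):=\int_0^m u(n,t)\,dn$.

**Theorem 3 (A characterisation of exponential noise).**

(a) *Sufficiency. Suppose that $\xi$ or $-\xi$ is exponential, up to location and scale. For every admissible $u$ and every $\sigma>0$, there is exactly one equilibrium, and its participation $N$ is non-decreasing. For every bounded interval $I$, as $\sigma\to0$,*

$$\int_I\Big[\max_m V(m,t)-V(N(t),t)\Big]\,dt=O(\sigma).$$

(b) *Necessity. For every other log-concave noise density, there is an admissible payoff $u(n,t)=u_0(n)+t$ with at least two equilibria for all small $\sigma$. As $\sigma\to0$, their participation schedules stay a positive $L^1$ distance apart on an interval of states.*

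Under strategic complementarities, $V(\cdot,t)$ is convex and part (a) returns the familiar Laplacian selection. Without them, the selected participation level can be interior and can jump several times.

The payoffs in part (b) contain a narrow peak of $V$. Under non-exponential noise, players who face a threshold strategy cannot isolate the states in which the peak pays off. The threshold equilibrium therefore survives alongside an equilibrium that exploits the peak. These payoffs are not single-peaked.

## 6 Implications for review design

**Measure robustness by the switching point.** The existence of a credible equilibrium, even one with a large basin of attraction, does not imply survival under private sampling. The condition $P^-(m,Z)>0$ for some $m$ does.

**Count payoffs at low participation.** The integral tests give weight to participation levels that are never observed in the limit. What a journal offers its authors when few others submit therefore affects whether it survives. By Theorem 1(c), an improvement in payoffs that preserves Assumption 1 cannot lower the selected participation, however much congestion it induces.

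**Distinguish beliefs from inertia.** The selection does not depend on the prior. If history affects only a fixed prior of the kind allowed here, collapse and recovery occur at the same load. Hysteresis then requires a further ingredient, such as slow adjustment or precise public information.

**Extensions.** It remains open whether single-peaked payoffs give a unique limit under normal noise, and whether single-peakedness can be dropped when authors differ. Junk producers with private signals of their own would add a second aggregate, which our comparison argument does not cover.

## Appendix A. Proofs

### A.1 Equilibria and local profiles

**Proof of Lemma 1.** The $(1/\sigma)$-Lipschitz functions from $[0,\infty)$ to $[0,1]$ form a convex set that is compact under locally uniform convergence. Assign to each $N$ in this set the participation functions generated by its best responses (3). This correspondence has non-empty convex values.

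Its graph is closed. If $N_j\to N$, then $U_j\to U$ locally uniformly. Along a subsequence, best responses $s_j$ converge weak-star and $s_j(0)$ converges. Condition (3) passes to the limit at $0$ and almost everywhere, and holds everywhere after a change on a null set. The Kakutani–Fan–Glicksberg theorem gives an equilibrium.

Differentiating (2) gives $N'=N-s$ and $U_q'=\varrho\,(\pi-U_q)$, where

$$\varrho=\frac{p(z)}{\int_0^\infty e^{-r}p(z+\sigma r)\,dr}.$$

On bounded sets of loads, $\varrho\to1$ uniformly and $\pi-U_q$ is uniformly bounded. ∎

For $Z>0$, consider all limits of $N_j(Z_j)$, where $\sigma_j\to0$, $Z_j\to Z$, and $N_j$ is any equilibrium at $\sigma_j$. Let $n^+(Z)$ and $n^-(Z)$ be the largest and smallest such limits. A diagonal argument shows that both are attained, that $n^+$ is upper semicontinuous, and that $n^-$ is lower semicontinuous. Since $s=0$ at signals above $Z_1$, we have $N(Z)\le e^{-(Z-Z_1)/\sigma}$. Hence $n^+=0$ beyond $Z_1$.

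Given such a sequence, use $Z_j$ as the reference load. The rescaled functions $N_j$ are $1$-Lipschitz. By the same compactness argument, a subsequence converges to a *local profile at $Z$*. This is a triple $(N,s,U)$ on $\mathbb R$ that satisfies (3) and

$$N'=N-s,\qquad U_q(y)=\int_0^\infty e^{-r}\pi(q,N(y-r),Z)\,dr,\qquad n^-(Z)\le N\le n^+(Z).$$

The convergence of $N_j$ and $U_j$ is locally uniform in $y$ and uniform in $q$.

**Lemma 2 (No overshooting).** *If $m=n^+(Z)>0$, then $\pi(m,m,Z)\ge0$, and every local profile at $Z$ with $N(0)=m$ has $U_m(0)\ge0$. If $m=n^-(Z)<1$, then $\pi(m,m,Z)\le0$.*

**Proof.** Take a profile with $N\le m=N(0)$. It satisfies

$$\big(e^{-y}(N-m)\big)'=e^{-y}(m-s).\tag{6}$$

If $U_m<0$ on an interval $(0,\delta)$, then $s<m$ there, and (6) gives $N>m$. This is impossible. Hence $U_m(0)\ge0$, and if $U_m(0)=0$ then $\pi(m,m,Z)=U_m'(0)\ge0$.

Suppose that $U_m(0)>0$. If $m<1$, then $s>m$ near $0$, and (6) gives $N>m$ just before $0$. So $m=1$. Now (6) forces $N=s=1$ almost everywhere on $(0,\infty)$. Thus $U_1\ge0$ there, and $\pi(1,1,Z)=\lim_{y\to\infty}U_1(y)\ge0$.

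The last statement follows on replacing $(q,N,s,\pi)$ by $(1-q,1-N,1-s,-\pi)$. ∎

### A.2 The comparison argument

Let $v(q,n)$ be continuous, non-increasing in $q$ and quasi-concave in $n$. Let $m\in(0,1]$ and $\delta>0$.

A *$\delta$-ascent to $m$* is a triple $(\hat N,\hat s,\hat U)$ on an interval $[y_0,y_1]$ with the following properties. The functions $\hat N$ and $\hat s$ take values in $[0,1]$, and $\hat N$ is Lipschitz. The function $\hat U$ is continuous in $(q,y)$, non-increasing in $q$ and continuously differentiable in $y$. Condition (3) holds, and for all $q$:

- throughout, $\hat N'=\hat N-\hat s$ a.e., $\hat U_q'\le v(q,\hat N)-\hat U_q+\delta$, and $\hat N\le m+\delta$;
- at $y_0$, $\hat N\le\delta$ and $\hat U_q\le v(q,\hat N)+\delta$;
- at $y_1$, $\hat N\ge m-\delta$ and $\hat U_m\ge-\delta$.

Call $m$ *attainable for $v$* if $v(m,m)\ge0$ and a $\delta$-ascent to $m$ exists for every $\delta>0$.

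**Lemma 3 (Barrier).** *Let $m$ be attainable for $v$. If a game satisfies Assumption 1 and $\pi(\cdot,\cdot,Z')>v$ at some $Z'>0$, then $n^-(Z')\ge m$ in that game.*

**Proof.** Put $\Gamma:=\min[\pi(\cdot,\cdot,Z')-v]>0$. Since $\pi(m,m,0)>0$, Assumption 1(iii) gives $\pi(n,n,0)>0$ on $[0,m]$. By continuity, the same holds at some load $Z''\in(0,Z')$. Lemma 2 then gives

$$n^-(Z'')>m\quad\text{or}\quad n^-(Z'')=1.\tag{7}$$

Suppose that $n^-(Z')<m$. Let $\ell<m$ be the minimum of $n^-$ on $[Z'',Z']$, attained at $\hat Z>Z''$. Choose equilibria with $\sigma_j\to0$, $Z_j\to\hat Z$ and $N_j(Z_j)\to\ell$ that converge to a local profile. By the choice of $\ell$, we have $N_j\ge\ell-o(1)$ uniformly on $[Z'',Z_j]$.

Below, $q$ ranges over $[0,m]$ unless another rank is named.

*Step 1: initial slack.* Let $m':=\max\{m,n^+(\hat Z)\}$. By Lemma 2 and $v(m,m)\ge0$, we have $\pi(q,m',\hat Z)\ge0$. The profile takes values in $[\ell,m']$, so quasi-concavity gives

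$$\pi(q,N(y),\hat Z)\ge\min\{0,v(q,\ell)\}\quad\text{for all }y.$$

On some interval $[-r_0,0]$ we also have $\pi(q,N(y),\hat Z)\ge v(q,\ell)+\Gamma/2$. With $\eta:=\Gamma(1-e^{-r_0})/6$, it follows that

$$U_q(0)\ge\min\{0,v(q,\ell)\}+3\eta.\tag{8}$$

*Step 2: construction of the barrier.* Choose $0<\varepsilon<\min\{\eta/8,(m-\ell)/2\}$ so small that $v$, and $\pi$ at loads up to $Z'+1$, change by at most $\eta/8$ when the rank or participation changes by at most $2\varepsilon$. Choose $0<\delta<\varepsilon$, with $m+\delta<n^-(Z'')$ if $n^-(Z'')<1$. Take a $\delta$-ascent to $m$, and set

$$W_q(y):=\min\Big\{0,\ \max_{y_0\le y'\le y}\hat U_q(y')\Big\}.$$

Let $y_a$ be the first time at which $\hat N=a:=\ell+\varepsilon$. Let $y_b$ be the first time $y\ge y_a$ at which

$$W_{(\hat N(y)-\varepsilon)^+}(y)\ge-\varepsilon,$$

and put $b:=\hat N(y_b)$. The inequality is strict at $y_1$, and $y_a<y_1$, so $y_b<y_1$.

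On $[y_a,y_b)$, condition (3) gives $\hat s\le(\hat N-\varepsilon)^+$. Hence $\hat N\ge a$ and $\hat N'\ge\varepsilon$ there. If $y_b>y_a$, then $W_{b-\varepsilon}(y_b)=-\varepsilon<0$, so $\hat N$ keeps rising just after $y_b$, and $b<1$. If $y_b=y_a$, then $b=a<1$. In both cases, (7) and the choice of $\delta$ give $b<n^-(Z'')$.

Let $Y:[a,b]\to[y_a,y_b]$ be the inverse of $\hat N$, extended by $Y=y_a$ below $a$. Define the barrier

$$\Psi_q(n):=W_q(Y(n)).$$

It is continuous in $(q,n)$, and Lipschitz and non-decreasing in $n$. Moreover, $\Psi_{b-\varepsilon}(b)\ge-\varepsilon$.

Let $\bar v(q,n):=\min\{0,\max_{n'\le n}v(q,n')\}$. The differential inequality for $\hat U_q$ gives

$$\Psi_q(n)\le\bar v(q,\max\{n,a\})+\delta.$$

Since $v(q,m)\ge0$, quasi-concavity gives $\bar v(q,n)\le\min\{0,v(q,n)\}$ for $n\le m$. For $\ell-\varepsilon\le n\le b$, both $n$ and $\max\{n,a\}$ lie within $2\varepsilon$ of $\min\{n,m\}$. On this range, therefore,

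$$\Psi_q(n)\le\min\{0,v(q,n)\}+\eta/2.\tag{9}$$

Almost everywhere, either $W_q'=0$, or $W_q=\hat U_q$ and $W_q'=\hat U_q'$. Thus $W_q'\le(v(q,\hat N)-W_q+\delta)^+$. Using (9), we obtain for almost every $n\in(a,b)$

$$\big[n-\hat s(Y(n))\big]\,\Psi_q'(n)\le v(q,n)-\Psi_q(n)+\eta/2.\tag{10}$$

*Step 3: the barrier is preserved.* Fix a large $j$ and drop the index. Follow this equilibrium from the load $Z_j$, at $y=0$, towards $Z''$. It starts below $a$ and exceeds $b$ at $Z''$. So there is a first time $y^*$ at which $N=b$. On $[0,y^*]$, define

$$J_q:=U_q-\Psi_q(N).$$

Since $\Psi_q(N(0))=\Psi_q(\ell)$, (8) and (9) give $J_q(0)\ge2\eta$.

Consider an initial interval on which every $J_q$ is positive. We claim that almost everywhere on it,

$$\frac{d}{dy}\Psi_q(N)\le v(q,N)-\Psi_q(N)+\eta/2.$$

We use the chain rule for Lipschitz functions. Null sets of levels can be ignored, because $N'=0$ almost everywhere on their preimages.

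If $N'\le0$ or $N\le a$, the left side is non-positive, and the right side is non-negative by (9). Otherwise put $q':=\hat s(Y(N))\le N-\varepsilon\le m$. If $q'>0$, the strict form of (3) gives $\hat U_{q'}(Y(N))\ge0$. Then $\Psi_{q'}(N)=0$, so $U_{q'}>0$ and $s\ge q'$. The last inequality is trivial if $q'=0$. Thus $N'\le N-\hat s(Y(N))$, and (10) proves the claim.

At the loads considered, $\pi\ge v+\Gamma-o(1)$. Hence (4) gives

$$J_q'\ge\Gamma-\eta/2-o(1)-J_q\ge2\eta-J_q.$$

So $J_q\ge2\eta$ on the initial interval. By continuity and compactness of the set of ranks, this bound extends to all of $[0,y^*]$.

*Step 4: contradiction.* At $y^*$ we have $U_{b-\varepsilon}\ge2\eta-\varepsilon$. The choice of $\varepsilon$ then gives $U_b(y^*)>0$ for large $j$. Just before $y^*$, therefore, $s\ge b>N$, and $N$ is decreasing. It cannot reach $b$ from below at $y^*$. ∎

**Proof of Theorem 1.** Suppose that $n^+(Z)>0$. Let $m$ be the maximum of $n^+$ on $[Z,\infty)$, attained at $\hat Z\in[Z,Z_1]$. We claim that $m$ is attainable for $v:=\pi(\cdot,\cdot,Z)$.

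Lemma 2 gives $v(m,m)\ge\pi(m,m,\hat Z)\ge0$. Choose equilibria with $Z_j\to\hat Z$ and $N_j(Z_j)\to m$ that converge to a local profile. Follow them from the load $Z_1+1$ to $Z_j$.

- At the start, $N_j\to0$ and $U_{j,q}\to\pi(q,0,Z_1+1)\le v(q,0)$, uniformly in $q$.
- Along the way, $N_j\le m+o(1)$, and (4) holds with $\pi\le v+o(1)$.
- At the end, $U_{j,m}\ge-o(1)$ by Lemma 2.

For large $j$ these are $\delta$-ascents, which proves the claim.

By Lemma 3, any two games satisfying Assumption 1, with possibly different priors, therefore obey

$$\tilde\pi(\cdot,\cdot,Z')>\pi(\cdot,\cdot,Z)\quad\Longrightarrow\quad\tilde n^-(Z')\ge n^+(Z).\tag{$*$}$$

(a) For a single game, $(*)$ gives $n^+(Z)\le n^-(Z')\le n^+(Z')$ whenever $Z'<Z$. So $N^*:=n^+$ is non-increasing. Being upper semicontinuous, it is left-continuous. Letting $Z\downarrow Z'$ shows that $n^-=n^+$ at each of its continuity points. The definition of $n^\pm$ gives the stated convergence.

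(c) For every $Z'<Z$, $(*)$ gives $\tilde N^*(Z')\ge N^*(Z)$. Let $Z'\uparrow Z$.

(b) The proof of (c) allows different priors. Applying it in both directions shows that $N^*(Z)$ depends only on $\pi(\cdot,\cdot,Z)$. At continuity points, Lemma 2 gives both equilibrium conditions. They extend to every $Z$ by left-continuity. ∎

### A.3 Proof of Theorem 2

Along a launch path, $s<N$. Hence $N$, $\bar B$ and $\bar T$ are non-decreasing and converge at the end of the path. Let $m$ be the limit of $N$. If the load is not viable, the limit of $U_N$ is negative, so $N-s$ is bounded away from zero near the end. The path then ends in finite time, at $N=1$ with $U_1<0$.

*An accounting identity.* Define

$$\Delta:=\int_0^1U_q^+\,dq-\int_0^NU_q\,dq=-\int_s^NU_q\,dq\ \ge0.$$

Differentiating the first expression gives

$$\Delta'=-\int_s^NU_q'\,dq-U_N\,(N-s).$$

Since $U_q'=\bar B'-d(q)\bar T'$ and $U_N+\bar B'-d(N)\bar T'=\pi(N,N,Z)$, this becomes

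$$\Delta'+\pi(N,N,Z)\,N'=-\bar T'\int_s^N[d(N)-d(q)]\,dq\ \le0.\tag{$**$}$$

Both $\Delta$ and $P^-(N,Z)$ vanish at $-\infty$. Thus $P^-(N,Z)\le-\Delta\le0$ along the path. If $Z<Z^-$, then $P^-(\cdot,Z)$ is positive somewhere, so the path cannot reach $1$. Hence every $Z<Z^-$ is viable. On a viable path, $0\le\Delta\le|U_N|\to0$ at the end.

(a) Let $Z\ge Z_0$ be viable. Along its path, $U_m\le U_N<0$, while $U_m\to0$ and $U_m'\to\pi(m,m,Z)$. Hence $\pi(m,m,Z)\ge0$. Truncations of the path are $\delta$-ascents, so $m$ is attainable for $\pi(\cdot,\cdot,Z)$. Lemma 3 and left-continuity give $N^*(Z)\ge m>0$.

Define $Z^*:=\sup\{Z:N^*(Z)>0\}$. We have shown that $Z^*\ge Z^->Z_0$ and that no viable load exceeds $Z^*$. It remains to show that $N^*(Z^*)>0$ and that $Z^*$ is viable.

Since $\pi(0,0,Z_0)<0$, there is $\kappa>0$ such that $\pi(0,n,Z)<0$ whenever $n\le\kappa$ and $Z\ge Z_0$. At these loads every positive equilibrium exceeds $\kappa$. By Theorem 1(b) and left-continuity, $N^*(Z^*)>\kappa$.

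Take a sequence of equilibria that attains $n^+(Z^*)$, and let $Z_j$ be the largest load at which $N_j=\kappa$. Then $Z_j\to Z^*$, because $n^+=0$ beyond $Z^*$. A resulting local profile has $N\le\kappa$ for $y\le0$. So $s=0$ and $N=\kappa e^y$ there. Up to translation, it coincides with the launch path at $Z^*$ for as long as that path is defined. If the profile reached $N=1$ with $U_1<0$, then $N$ would exceed $1$ immediately afterwards. Hence $Z^*$ is viable.

(b) Consider the launch path at $Z^*$. It suffices to show that $P^+(m,Z^*)\ge0$, since $P^+$ is strictly decreasing in $Z$. With common capability, $P^+=P^-$ and the right side of $(**)$ vanishes, so $P^+(m,Z^*)=0$.

Now suppose that capability has a density. For $q\le m$ we have $\pi(q,m,Z^*)\ge0$. By quasi-concavity, once $\pi(q,N(y),Z^*)$ is non-negative, it remains so. The same is then true of $U_q$. Hence $s$ is non-decreasing. It is locally Lipschitz, and it tends to $m$ because $\bar B/\bar T\to d(m)$.

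Direct differentiation gives $((N-s)\bar B)'=BN'-\bar Bs'$, and likewise for $T$. Since $N-s$ vanishes at both ends of the path,

$$\int_0^mB\,dn=\int\bar B\,ds,\qquad\int_0^mT\,dn=\int\bar T\,ds.\tag{11}$$

Where $s>0$ we have $\bar B=d(s)\bar T$. Both $d(s)$ and $\bar T$ are non-decreasing along the path. Chebyshev's integral inequality therefore gives

$$\int_0^mB\,dn=\int d(s)\,\bar T\,ds\ \ge\ \bar d(m)\int_0^mT\,dn,$$

which is $P^+(m,Z^*)\ge0$.

(c) Suppose that $\pi(n,n,Z^*)\le0$ for every $n\le m$. With common capability, this contradicts $P^-(m,Z^*)=0$ and $\pi(0,0,Z^*)<0$. With a density, once $s>0$,

$$\Delta=\bar T\int_s^N[d(q)-d(s)]\,dq>0.$$

Because $d$ is bi-Lipschitz, the integral in $(**)$ is at most $K\Delta/\bar T$ for a constant $K$. Hence $\Delta'\ge-K\Delta\bar T'/\bar T$, so $\bar T^K\Delta$ is positive and non-decreasing. This contradicts $\Delta\to0$.

Thus $\pi(n,n,Z^*)>0$ for some $n>0$. By continuity, a positive complete-information equilibrium exists at slightly higher loads, and $Z^*<\bar Z$.

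For the ratio, take common capability, $\Phi_J-\Phi_o=\gamma$, $\psi=1$ and $d=(1-\varepsilon)\mu$. For large $\mu$, full participation is an equilibrium at $Z=\varepsilon$, because $1/(1+\varepsilon)>1-\varepsilon$. So $\bar Z\ge\varepsilon$. On the other hand, $d\,T\ge1-\varepsilon$, and therefore

$$P^-(m,Z)\le\int_0^m\Big(\frac n{n+Z}-1+\varepsilon\Big)dn.$$

The right side is convex in $m$ and vanishes at $0$. It is positive somewhere only if it is positive at $m=1$, that is, only if $Z\log(1+1/Z)<\varepsilon$. Hence $Z^*\to0$ as $\varepsilon\to0$, and

$$Z^*/\bar Z\le1/\log(1+1/Z^*)\to0.\qquad∎$$

### A.4 Proof of Theorem 3

*Existence, for any log-concave noise.* By admissibility and monotone convergence, there is $X$ such that abstaining is dominant at signals below $-X$ and participating is dominant at signals above $X$. We may also require $u(\cdot,-X)<0<u(\cdot,X)$, and one $X$ serves for all $\sigma\le1$. Among strategies that respect these regions, minimise

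$$\mathcal L(s):=\int_{\mathbb R}\Big[\max_mV(m,t)-V(N(t),t)\Big]\,dt.$$

For $|t|>X$, the integrand is at most $C(1+|t|)\Pr(\sigma|\xi|\ge|t|-X)$. This bound is integrable, because log-concave densities have exponential tails. So $\mathcal L$ is weak-star continuous and has a minimiser. The derivative of $\mathcal L$ towards another strategy $\tilde s$ is $-\int(\tilde s-s)U\,dx$. Hence the minimiser is an equilibrium.

The minimum tends to zero as $\sigma\to0$. To see this, use a non-decreasing selection from $\arg\max_mV(m,\cdot)$ as the strategy, and apply dominated convergence.

(a) Location and scale can be absorbed in the signal and in $\sigma$. Replacing $u(n,t)$ by $-u(1-n,-t)$ reverses the sign of the noise. So let $\xi\sim\mathrm{Exp}(1)$. Every equilibrium then satisfies

$$\sigma N'=N-s,\qquad\sigma U'=u(N,t)-U.$$

Also, $N=1$ for large $t$, and $N$ decays exponentially as $t\to-\infty$. Once $N$ equals $1$, it stays there.

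Put $\Delta:=U^+-NU\ge0$ and $H:=V(N,t)+\Delta$. Since $(U^+)'=sU'$ almost everywhere, $\Delta'=-u(N,t)N'$. Therefore

$$H'=V_t(N(t),t),\qquad H(-\infty)=0,\tag{12}$$

where the partial derivative $V_t(n,t)$ is strictly increasing in $n$.

*Monotonicity.* Suppose that $\sigma N'(t_0)=N(t_0)-s(t_0)<0$. Then $U(t_0)\ge0$ and $N(t_0)<1$. Let $t_1\le t_0$ be the last zero of $U$ up to $t_0$, and put $m:=N(t_1)$. On $(t_1,t_0]$, if this interval is non-empty, $s=1>N$. In either case $N<m$ just after $t_1$.

Let $t_2$ be the first return of $N$ to $m$. The function $H-V(m,\cdot)$ vanishes at $t_1$, and by (12) it strictly decreases on $(t_1,t_2)$. But at $t_2$ it equals $\Delta(t_2)\ge0$, a contradiction.

So $N$ is non-decreasing. It follows that $U\le0$ wherever $N<1$, and hence

$$\Delta(t)>0\ \Longrightarrow\ U(t)<0\ \Longrightarrow\ s=0\text{ near }t.\tag{13}$$

*Uniqueness.* Take two equilibria, and suppose that $D:=N_1-N_2$ is positive on a maximal interval $(\alpha,\beta)$. Then $\beta<\infty$, and $\sigma D'=D-s_1+s_2$.

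If $\Delta_1(\beta)>0$, then (13) gives $D'>0$ just before $\beta$, which contradicts $D(\beta)=0$. Hence $H_1(\beta)\le H_2(\beta)$.

If $\alpha$ is finite and $\Delta_2(\alpha)>0$, then (13) gives $\sigma D'\le D$ near $\alpha$. So $D\le0$ just after $\alpha$, again a contradiction. Hence $H_1(\alpha)\ge H_2(\alpha)$. By (12), this also holds if $\alpha=-\infty$.

Yet (12) makes $H_1-H_2$ strictly increasing on $(\alpha,\beta)$. Thus $N_1=N_2$, and $s=N-\sigma N'$ is determined almost everywhere.

*Selection.* For $m\in(0,1]$, choose $t_m$ with $N(t_m)=m$. By (12) and monotonicity, $H-V(m,\cdot)$ is minimised at $t_m$, where it is non-negative. Hence

$$\max_mV(m,t)-V(N(t),t)\le\Delta(t).$$

Wherever $\Delta>0$, (13) gives $\Delta=N|U|=\sigma N'|U|$. So $\int_I\Delta\,dt\le\sigma\sup_I|U|=O(\sigma)$.

(b) Let $f$ be the density, positive exactly on $(\alpha,\beta)$. Let $F$ be its distribution function and $\bar F:=1-F$. Write $f_\alpha$ and $f_\beta$ for the limits of $f$ at the endpoints. They are finite, and zero at an infinite endpoint.

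*Step 1: where non-exponentiality enters.* Choose $c\in(\alpha,\beta)$ at which $\log f$ is differentiable. The function $f\circ F^{-1}$ is concave, since its slope is $(\log f)'\circ F^{-1}$. Hence

$$f(c)\ge f_\alpha\bar F(c)+f_\beta F(c).$$

If $f(c)=f_\alpha\bar F(c)$, then $f_\beta=0$ and $f\circ F^{-1}$ is affine. Thus $f=f_\alpha\bar F$ on its support, and $\xi$ is exponential. Symmetrically, $f(c)=f_\beta F(c)$ makes $-\xi$ exponential. Both cases are excluded, so there is $K>1$ with

$$\frac{Kf_\alpha}{f(c)}<\frac1{\bar F(c)},\qquad\frac{Kf_\beta}{f(c)}<\frac1{F(c)}.\tag{14}$$

*Step 2: a peak that a threshold strategy hides.* For small $h>0$, define the signed measure

$$w(de):=\Big[\frac{\mathbf 1\{e<c\}}{F(c)}-\frac{\mathbf 1\{e>c\}}{\bar F(c)}\Big]de+\frac{K\,\delta_{c+h}(de)}{f(c+h)}-\frac{K\,\delta_{c-h}(de)}{f(c-h)},$$

where $\delta_{c\pm h}$ are unit masses. Then $R(y):=\int f(e+y)\,w(de)=R_0(y)+R_1(y)$, with

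$$R_0(y)=\frac{F(c+y)-F(c)}{F(c)\bar F(c)},\qquad R_1(y)=K\Big[\frac{f(c+h+y)}{f(c+h)}-\frac{f(c-h+y)}{f(c-h)}\Big].$$

We claim that $|R_1|\le|R_0|$ everywhere if $h$ is small. There are three cases.

- As $(y,h)\to0$, both ratios in $R_1$ equal $\exp\{y[(\log f)'(c)+o(1)]\}$. Thus $R_1=o(|y|)$, while $|R_0|$ is at least a positive constant times $|y|$. The claim holds on a fixed neighbourhood of $y=0$.
- Outside this neighbourhood, $|R_0|$ is bounded away from zero. If the points $c\pm h+y$ are both inside or both outside $(\alpha,\beta)$, then $R_1\to0$ uniformly as $h\to0$, by uniform continuity of $f$ on $(\alpha,\beta)$.
- Otherwise $c+y$ is within $h$ of a finite endpoint. As $h\to0$, the quantities $|R_1|$ and $|R_0|$ tend to the two sides of the corresponding inequality in (14).

Fix such an $h$. Then $yR(y)\ge0$ for all $y$.

*Step 3: smoothing.* Average $R$ over a moving window of half-width $\varepsilon$. The result is continuous, non-positive below $-\varepsilon$, non-negative above $\varepsilon$, and non-decreasing in between. So it crosses zero in the same sense as $R$, at a point within $\varepsilon$ of $0$. The same reasoning applies to a second averaging.

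Averaging $w$ twice, and translating it by at most $2\varepsilon$, therefore gives a continuous function $\tilde w$ such that

$$\tilde R(y):=\int f(e+y)\,\tilde w(e)\,de\quad\text{satisfies}\quad y\tilde R(y)\ge0,\quad\tilde R(0)=0.$$

For small $\varepsilon$, the function $\tilde w$ is constant on each side of a compact subinterval of $(\alpha,\beta)$. Thus $u_0(\bar F(e)):=\tilde w(e)$ defines a continuous function on $[0,1]$, and $u:=u_0(n)+t$ is admissible. It satisfies $V(1,0)=\tilde R(0)=0$. Moreover,

$$A:=V(\bar F(c),0)=\int_c^\beta f\tilde w\,de\ \longrightarrow\ K-1\quad\text{as }\varepsilon\to0.$$

Fix $\varepsilon$ with $A>0$.

*Step 4: two equilibria.* Suppose that players participate exactly when $x>x_0:=\sigma\mathbb E\xi$. Then $N(t)=\bar F((x_0-t)/\sigma)$, and

$$U(x_0+\sigma y)=\tilde R(y)+\sigma y.$$

This has the sign of $y$. The threshold strategy is therefore an equilibrium for every $\sigma$, and its participation tends to $\mathbf 1\{t>0\}$ at every $t\ne0$.

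On $I:=[-A/4,A/4]$ we have $\max_mV(m,t)\ge3A/4$, whereas $V(0,t)$ and $V(1,t)$ are at most $A/4$. So the contribution of $I$ to $\mathcal L$ stays bounded away from zero along the threshold equilibria. It tends to zero along the equilibria that minimise $\mathcal L$. Since $V$ is Lipschitz in $m$ uniformly on $I$, the two participation schedules stay a positive distance apart in $L^1(I)$. ∎
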